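# Maximum Likelihood for Linear Mixed-Effects Models with a Fixed Number of Clusters and Exponentially Many Random Effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the number of clusters is fixed, the maximum likelihood (ML) estimator of a random-effects variance approaches the mean square of the realized effects, which leads to a chi-square confidence interval. This is known when the fitted model has fewer than $N^{1/2}$ random effects, where $N$ is the sample size. We ask how large a number $q$ of redundant random effects the unpenalized likelihood can tolerate when the error variance is bounded away from zero. For arbitrary redundant covariates that are randomly oriented relative to the rest of the model, $\log q=o(\log^2N)$ suffices, and this order is sharp. For independent Gaussian covariates, $\log q=o(N)$ suffices. When $\log q$ is proportional to $N$, ML retains exactly those true effects that a penalty of $2\log q$ per effect would retain. This determines the exponential rate at which the chi-square interval loses its nominal coverage.

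## 1. Introduction

An analyst who does not know which slopes vary across clusters may give every covariate a random effect and let the likelihood decide. Most of these effects will be redundant. Methods for large mixed-effects models usually rely on a penalty or a surrogate likelihood [4, 10], but the ordinary ML estimator uses neither.

The problem is hardest when the number $m$ of clusters is fixed, since each variance is then informed by only $m$ realized effects. Chang, Huang and Ing [2] proved that the ML estimator of the $k$-th variance approaches $m^{-1}\sum_i b_{i,k}^2$, where $b_{i,k}$ is the effect in cluster $i$. From this they derived a chi-square confidence interval. They allow $o(n_{\min}^{\tau})$ nearly orthogonal random effects, where $n_{\min}$ is the smallest cluster size and $\tau<1/2$. In that range the redundant effects absorb a negligible share of the data. It is natural to ask what happens when they can absorb nearly all of it.

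The same estimator is known in signal processing as sparse Bayesian learning [11]. Wipf and Rao [14] showed that it finds sparse representations of noiseless data. For noisy data, Yee and Atchadé [17] treated orthogonal designs, and Khanna and Murthy [9] obtained support recovery from sufficiently many response vectors. Xiao and Slock [16] described a typical coordinate when $m=1$ and the dimension is proportional to $N$, under regularity assumptions on a branch of stationary points. We know of no result that gives the limit of the global maximizer for noisy data, fixed $m$, and far more effects than observations.

We determine this limit and the range of dimensions in which it agrees with that of [2]. There are two thresholds: $\log q\asymp\log^2N$ for the worst redundant covariates, and $\log q\asymp N$ for Gaussian ones. In the Gaussian case we also find the exact constant. For one cluster, it equals the information-theoretic threshold for support recovery found by Jin, Kim and Rao [8]. These conclusions do not come from consistency of the fit as a whole. With superpolynomially many Gaussian covariates, the estimated error variance falls to the smallest value permitted.

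Section 2 gives the model and the conditions, Section 3 states the results, and Section 4 discusses their scope. All proofs are in the supplementary material.

## 2. Linear Mixed-Effects Models

Cluster $i$ has $n_i$ observations, and $N=n_1+\cdots+n_m$. The data are generated by

$$y_i=X_i\beta_0+Z_ib_i+\epsilon_i,\qquad i=1,\dots,m. \tag{1}$$

Here $X_i$ is $n_i\times p$, $Z_i$ has columns $z_{i,1},\dots,z_{i,r}$, and the $b_i$ are independent $N(0,\operatorname{diag}(\sigma_{1,0}^2,\dots,\sigma_{r,0}^2))$ vectors. Some of these variances may be zero. Put $\gamma_0=\{k:\sigma_{k,0}^2>0\}$ and $W_i=(X_i,Z_i)$.

The fitted model contains $q$ further random effects, all of them redundant. Their covariates are the columns $u_{i,1},\dots,u_{i,q}$ of a matrix $U_i$, and none vanishes in every cluster. The working covariance matrix of $y_i$ is

$$\Sigma_i=v^2I+\sum_{k=1}^r\sigma_k^2z_{i,k}z_{i,k}'+\sum_{k=1}^q\tau_k^2u_{i,k}u_{i,k}'.$$

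An ML estimator is any measurable global minimizer of

$$\sum_{i=1}^m\bigl\{\log\det\Sigma_i+(y_i-X_i\beta)'\Sigma_i^{-1}(y_i-X_i\beta)\bigr\} \tag{2}$$

over $\beta\in\mathbb R^p$, $\sigma_k^2\ge0$, $\tau_k^2\ge0$ and $v^2\in\mathcal V$. The criterion treats all $r+q$ random effects alike. The division into $Z_i$ and $U_i$ is used only in the analysis.

Unless stated otherwise, $\mathcal V$ is a fixed closed set with minimum $\underline v^2>0$. It may be a half-line or a single point, and it need not contain the true error variance. A minimizer exists when the stacked matrix of the $X_i$ has full column rank.

We use the following conditions as $N\to\infty$.

**(A0)** The numbers $m$, $p$ and $r$ are fixed, and $n_i/N\to\pi_i>0$. The three collections $\{b_i\}$, $\{U_i\}$ and $\{(W_i,\epsilon_i)\}$ are independent.

**(A1)** For a positive definite matrix $\Omega_i$ and a constant $v_i^2>0$,

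$$W_i'W_i/n_i\xrightarrow{p}\Omega_i,\qquad \epsilon_i'\epsilon_i/n_i\xrightarrow{p}v_i^2,\qquad W_i'\epsilon_i=O_p(N^{1/2}).$$

**(A2)** At least one of the collections $\{U_i\}$ and $\{(W_i,\epsilon_i)\}$ keeps its joint distribution when its $i$-th member is multiplied on the left by $O_i$, for any fixed orthogonal matrices $O_1,\dots,O_m$.

Condition (A2) covers two situations. If the $U_i$ are independent and have i.i.d. centered Gaussian rows, then $W_i$ may be deterministic and the errors non-Gaussian. If the $(W_i,\epsilon_i)$ are of that Gaussian form, then the $U_i$ are arbitrary: their columns may be collinear and may have any lengths.

## 3. Asymptotic Properties

### 3.1. Asymptotics under arbitrary redundant covariates

The first result covers every polynomial growth rate of $q$.

**Theorem 1.** *Assume (A0)–(A2) and $\log q=o(\log^2N)$. Then, for every $\eta\in(0,1/4)$, we have $\hat\beta=\beta_0+o_p(N^{-1/4+\eta})$ and*

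$$\hat\sigma_k^2=\frac1m\sum_{i=1}^mb_{i,k}^2+o_p(N^{-1/4+\eta}),\qquad k=1,\dots,r. \tag{3}$$

*If $\limsup q/\max_i n_i<1$, the same conclusions hold with $\mathcal V=(0,\infty)$.*

Let $\chi^2_{m,a}$ be the $a$-quantile of the $\chi^2_m$ distribution. The interval of [2] is

$$\left(\frac{m\hat\sigma_k^2}{\chi^2_{m,1-\alpha/2}},\ \frac{m\hat\sigma_k^2}{\chi^2_{m,\alpha/2}}\right). \tag{4}$$

Since $\sum_ib_{i,k}^2/\sigma_{k,0}^2\sim\chi_m^2$, the next statement is immediate.

**Corollary 1.** *Under the assumptions of Theorem 1, the interval (4) covers $\sigma_{k,0}^2$ with probability tending to $1-\alpha$, for each $k\in\gamma_0$.*

The growth condition in Theorem 1 cannot be weakened to $\log q=O(\log^2N)$, even when the error variance is known.

**Theorem 2.** *Let $m=2$, $p=0$, $r=1$, $n_1=n_2$ and $\mathcal V=\{1\}$. Let the $z_{i,1}$ and $\epsilon_i$ be independent standard Gaussian vectors, independent of the $b_i$. Along a sequence $N\to\infty$, there are deterministic $U_1,U_2$ with $\log q=O(\log^2N)$, and an absolute constant $C$, with the following property. Given any $b_{1,1}$ and any $b_{2,1}\in[-1,1]$,*

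$$\hat\sigma_1^2\le C(1+|b_{1,1}|)$$

*with probability tending to one. In particular, if $\sigma_{1,0}^2>0$, then $\hat\sigma_1^2$ does not converge in probability to $(b_{1,1}^2+b_{2,1}^2)/2$.*

The construction uses the fact that variances are shared across clusters. Redundant effects that are worth their cost in the second cluster can absorb any response in the first at almost no further cost.

### 3.2. Asymptotics under Gaussian redundant covariates

We now consider the type of design used in the first simulation experiment of [2].

**(A3)** The entries of $U_1,\dots,U_m$ are independent $N(0,1)$ variables, and $\log q/N\to\rho\in[0,\infty)$.

This condition implies (A2). Let $c_{i,k}$ be the diagonal entry of $\Omega_i$ that corresponds to $z_{i,k}$. For $T\subset\{1,\dots,r\}$, define

$$J_\rho(T)=\sum_{i=1}^m\pi_i\log\Bigl(v_i^2+\sum_{k\notin T}c_{i,k}b_{i,k}^2\Bigr)+2\rho|T|. \tag{5}$$

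For $\rho>0$, every minimizer of (5) is a subset of $\gamma_0$. The values at two such subsets differ by a nonconstant analytic function of the nonzero effects. Hence the minimizer is almost surely unique, and we denote it by $T_\rho$.

**Theorem 3.** *Assume (A0), (A1) and (A3).*

*(i) If $\rho=0$, then $\hat\beta\xrightarrow{p}\beta_0$ and $\hat\sigma_k^2\xrightarrow{p}m^{-1}\sum_ib_{i,k}^2$ for $k=1,\dots,r$. Thus the conclusion of Corollary 1 holds.*

*(ii) If $\rho>0$ and the $\Omega_i$ are diagonal, then $\hat\beta\xrightarrow{p}\beta_0$ and*

$$\hat\sigma_k^2\xrightarrow{p}\mathbf 1\{k\in T_\rho\}\,\frac1m\sum_{i=1}^mb_{i,k}^2,\qquad k=1,\dots,r.$$

*(iii) If $\log q/\log N\to\infty$, then $\hat v^2\xrightarrow{p}\underline v^2$.*

After multiplication by $N$, (5) is the large-sample form of a sum of cluster-wise deviances plus $2|T|\log q$. This is the risk inflation penalty of Foster and George [5], although (2) contains no penalty.

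The penalty arises as follows. The redundant effects absorb whatever residual is left to them, at a price that depends on its size. If the residual has mean square $t_i$ in cluster $i$, Lemma 7 shows that the leading part of this price that depends on $t$ is

$$mK\sum_i\pi_i\log t_i,\qquad K=\frac{N\log\log q}{2\log q}.$$

A true effect costs about $m\log N$ in the log-determinant, and $\log N/K\to2\rho$.

For $m=1$ and $c_{1,k}=1$, all true effects are retained, apart from ties, exactly when

$$\rho<\min_{\varnothing\ne S\subset\gamma_0}\frac1{2|S|}\log\Bigl(1+\frac{1}{v_1^2}\sum_{k\in S}b_{1,k}^2\Bigr).$$

The right-hand side is the multiple-access threshold for exact support recovery in [8, Theorems 1 and 2]. The decoder in [8] knows the number of true effects. The ML estimator does not, and it keeps redundant effects as well.

For a single true effect, we obtain the exact range of validity of (4).

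**Corollary 2.** *Under the assumptions of Theorem 3(ii), let $r=1$ and $\sigma_{1,0}^2>0$. The coverage probability of (4) converges to a limit that is at most $1-\alpha$. The limit equals $1-\alpha$ if and only if*

$$\rho\le\min_{1\le i\le m}\frac{\pi_i}{2}\log\Bigl(1+\frac{c_{i,1}\sigma_{1,0}^2\,\chi^2_{m,\alpha/2}}{v_i^2}\Bigr). \tag{6}$$

When $c_{i,1}=1$ and $v_i^2=v_0^2$, the critical number of redundant effects is, to exponential order,

$$\bigl(1+\chi^2_{m,\alpha/2}\,\sigma_{1,0}^2/v_0^2\bigr)^{n_{\min}/2}.$$

It is therefore set by the smallest cluster. No $\rho>0$ gives nominal coverage for every $\sigma_{1,0}^2>0$, so the condition $\log q=o(N)$ in Theorem 3(i) is sharp.

## 4. Discussion

The chi-square limit of [2] survives far beyond the range in which the error variance can be estimated. Our conditions do not contain those of [2]. We replace deterministic near-orthogonality by (A2), keep $p$ fixed, and require comparable cluster sizes. A fixed number of redundant covariates that are correlated with the true ones can be included in $Z_i$ in Theorem 1 and Theorem 3(i).

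Several questions remain open. We have removed the lower bound on $v^2$ only when $\limsup q/\max_in_i<1$. The theorems concern global maximizers and say nothing about the local maximizer that an algorithm may return. They give no uniform bound on the redundant variances, and we do not claim that the rate in (3) is optimal. Finally, the relative errors in the proof of Theorem 3 decay only on a logarithmic scale, so (6) should not be read as a finite-sample guarantee.

# Supplementary Material

Appendix A rewrites the likelihood and states the lemmas. Appendix B proves the results of Section 3, and Appendix C proves the lemmas. We write "w.h.p." for "with probability tending to one". The positive constants $c$ and $C$ do not depend on $N$ and may change from line to line.

## A. Auxiliary Lemmas

We condition on the $b_i$ throughout. The unconditional statements follow by dominated convergence. By rescaling the response, we take $\underline v^2=1$.

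Criterion (2) is unchanged when $(W_i,\epsilon_i,U_i)$ is multiplied by an orthogonal matrix. By (A0) and (A2), we may therefore multiply the $(W_i,\epsilon_i)$ alone by independent Haar orthogonal matrices without changing the distribution of the criterion. The columns of $(W_i,\epsilon_i)$ then lie in a subspace $E_i$ of dimension $d=p+r+1$ with orthonormal basis $G_i$. The $G_i$ are uniformly distributed, and they are independent of each other and of $U=(U_1,\dots,U_m)$. Put $E=E_1\times\cdots\times E_m$.

Let $\theta_k=\tau_k^2/v^2$, $\Theta=\operatorname{diag}(\theta_k)$ and $V_i=v^2(I+U_i\Theta U_i')$, so that $V_i\succeq I$. The symbol $V$ always denotes a collection $(V_1,\dots,V_m)$ of this form with $v^2\in\mathcal V$. For $e=(e_1,\dots,e_m)\in\mathbb R^N$, define

$$Q(V,e)=\sum_ie_i'V_i^{-1}e_i,\qquad F(V,e)=\sum_i\log\det V_i+Q(V,e),\qquad \Phi(e)=\min_VF(V,e).$$

Then $0\le\Phi(e)\le\|e\|^2$. For $\kappa_i\in[0,1]$ and any $V$,

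$$\Phi(\sqrt{\kappa_1}e_1,\dots,\sqrt{\kappa_m}e_m)\le F(V,e)-\sum_i(1-\kappa_i)e_i'V_i^{-1}e_i. \tag{7}$$

In particular, shortening any $e_i$ cannot increase $\Phi$.

We also have $(e_i+wu)'(V_i+\lambda uu')^{-1}(e_i+wu)\le e_i'V_i^{-1}e_i+w^2/\lambda$ for $\lambda>0$. Increasing $\tau_k^2$ by $\lambda$ therefore gives

$$\Phi\bigl((e_i+w_iu_{i,k})_{i\le m}\bigr)\le\Phi(e)+\sum_i\bigl\{\log(1+\lambda\|u_{i,k}\|^2)+w_i^2/\lambda\bigr\}. \tag{8}$$

Let $D=\operatorname{diag}(\sigma_k^2)$. By the standard variational form of the likelihood (see, e.g., [15]), criterion (2) is the minimum over $a_1,\dots,a_m\in\mathbb R^r$ of $F(V,e)+R(V,D,a)$, where $e_i=y_i-X_i\beta-Z_ia_i$ and

$$R(V,D,a)=\sum_i\Bigl\{\log\det\bigl(I+D^{1/2}Z_i'V_i^{-1}Z_iD^{1/2}\bigr)+\sum_k\frac{a_{i,k}^2}{\sigma_k^2}\Bigr\}\ge0.$$

If $\sigma_k^2=0$, then $a_{i,k}$ must be zero and contributes nothing. Hats denote a joint minimizer. Thus $\hat e_i=\epsilon_i+W_i\hat\delta_i\in E_i$, where $\hat\delta_i$ stacks $\beta_0-\hat\beta$ and $b_i-\hat a_i$.

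For $T\subset\{1,\dots,r\}$, put $e_i^T=\epsilon_i+\sum_{k\notin T}b_{i,k}z_{i,k}$. Compare the minimizer with $\beta=\beta_0$, $\sigma_k^2=\mathbf 1\{k\in T\}$, $a_{i,k}=b_{i,k}\mathbf 1\{k\in T\}$ and a $V$ that attains $\Phi(e^T)$. This gives

$$F(\hat V,\hat e)+R(\hat V,\hat D,\hat a)\le\Phi(e^T)+m|T|\log N+O_p(1). \tag{9}$$

Hence there is a constant $B$ such that, w.h.p., $\hat V$ belongs to

$$\mathcal S_B=\Bigl\{V:\sum_i\log\det V_i\le BN\Bigr\}.$$

Every member of $\mathcal S_B$ has $v^2\le\exp(B)$.

**Lemma 1.** *For each $k\le r$,*

$$0\le\hat\sigma_k^2-\frac1m\sum_i\hat a_{i,k}^2\le\max_i\frac1{\lambda_{\min}(Z_i'\hat V_i^{-1}Z_i)}.$$

Write $t(e)=(\|e_i\|^2/n_i)_{i\le m}$. Let $g_i$ be the first column of $G_i$, and put $g(t)=(\sqrt{n_it_i}\,g_i)_{i\le m}$.

**Lemma 2.** *Fix $M$ and condition on $U$. Let $\Psi$ be $\Lambda$-Lipschitz on $\{e:t(e)\in[0,M]^m\}$, and let $\psi(t)$ be the conditional mean of $\Psi(g(t))$. With conditional probability at least $1-1/N$,*

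$$|\Psi(e)-\psi(t(e))|\le C\Lambda\sqrt{\log N}\quad\text{for all }e\in E\text{ with }t(e)\in[0,M]^m.$$

For $S\subset\{1,\dots,q\}$, let $U_i(S)$ be the corresponding submatrix of $U_i$. Let $P_{i,S}^\perp$ project onto the orthogonal complement of its column space, and put $\omega_i(S)=\det(G_i'P_{i,S}^\perp G_i)\le1$.

**Lemma 3.** *Let $k_N=o(N)$ and fix $\eta\in(0,1)$. W.h.p., every $S$ with $|S|\le k_N$ satisfies*

$$(1-\eta)\sum_in_i\log\{1/\omega_i(S)\}\le2|S|\log q+2N.$$

**Lemma 4.** *Let $\log q=o(\log^2N)$, and fix $B,\eta>0$. W.h.p., $G_i'V_i^{-1}G_i\succeq N^{-\eta}I$ for all $i$ and all $V\in\mathcal S_B$.*

The last three lemmas assume (A3) and $\log q/\log N\to\infty$. Put

$$L=\log\log q,\qquad K=\frac{NL}{2\log q},\qquad s(t)=\sum_i\pi_i\log t_i.$$

Then

$$L\to\infty,\qquad L=O(K),\qquad K=o(N),\qquad \log N/K\to2\rho. \tag{10}$$

For $\rho=0$, the last relation uses the fact that $x/\log x$ is increasing for large $x$.

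**Lemma 5.** *W.h.p., $\Phi$ is Lipschitz on $\mathbb R^N$ with constant $C(N/\log q)^{1/2}$.*

**Lemma 6.** *Define*

$$\mathcal I(V)=-\frac1{NL}\sum_in_i\log\det(G_i'V_i^{-1}G_i).$$

*Fix $B$ and $\kappa\in(0,1)$. Uniformly in $V\in\mathcal S_B$ and $e\in\mathbb R^N$,*

$$\Phi(\sqrt\kappa\,e)\le F(V,e)-mK\log(1/\kappa)\min\{\mathcal I(V),2\}+o_p(K).$$

**Lemma 7.** *There is a random variable $\mu_N$ such that, for each fixed $M>1$,*

$$\Phi(e)=\mu_N+mK\,s(t(e))+o_p(K)$$

*uniformly over $e\in E$ with $t(e)\in[1/M,M]^m$.*

## B. Theoretical Proofs

Let $\tilde\epsilon_i$ be the least squares residual of $\epsilon_i$ on $W_i$. By (A1),

$$\|\epsilon_i-\tilde\epsilon_i\|=O_p(1),\qquad \|\hat e_i\|^2=\|\tilde\epsilon_i\|^2+\|\hat e_i-\tilde\epsilon_i\|^2,\qquad \|\tilde\epsilon_i\|^2/n_i\xrightarrow{p}v_i^2. \tag{11}$$

### B.1. Proof of Theorem 1

Since $V_i\succeq I$, each function $F(V,\cdot)^{1/2}$ is 1-Lipschitz, and so is $\Phi^{1/2}$. Together with $\Phi(e)\le\|e\|^2$, this shows that Lemma 2 applies to $\Phi$ with $\Lambda=O(N^{1/2})$.

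Let $e_i^\circ$ be $\hat e_i$ shortened to length $\|\tilde\epsilon_i\|$. Both $e^\circ$ and $\tilde\epsilon$ belong to $E$, and $t(e^\circ)=t(\tilde\epsilon)$. By Lemma 2 and (11),

$$\Phi(e^\circ)=\Phi(\tilde\epsilon)+O_p(\sqrt{N\log N})=\Phi(\epsilon)+O_p(\sqrt{N\log N}).$$

Now use Lemma 4, (7), and (9) with $T=\{1,\dots,r\}$. W.h.p.,

$$N^{-\eta}\sum_i\|\hat e_i-\tilde\epsilon_i\|^2\le F(\hat V,\hat e)-\Phi(e^\circ)\le O_p(\sqrt{N\log N}).$$

By (A1) and (11), $\hat\delta_i=o_p(N^{-1/4+\eta})$. Lemma 4 also gives $\lambda_{\min}(Z_i'\hat V_i^{-1}Z_i)\ge cN^{1-\eta}$ w.h.p., so (3) follows from Lemma 1.

For the last assertion, we may assume by passing to subsequences that $q\le(1-\delta)n_i$ for one fixed $i$ and some $\delta>0$. Let $P^\perp=P^\perp_{i,\{1,\dots,q\}}$. This projection has rank at least $\delta n_i$ and $d$ is fixed, so the law of large numbers gives $G_i'P^\perp G_i\succeq(\delta/2)I$ w.h.p.

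For every $v^2>0$ we have $V_i^{-1}\succeq P^\perp/v^2$. Every residual $y_i-X_i\beta-Z_ia_i$ lies in $E_i$ and has length at least $\|\tilde\epsilon_i\|$. Hence, w.h.p., the quadratic part $Q_0$ of (2) is at least $cN/v^2$ at every parameter value.

Multiplying all variance parameters by $Q_0/N$ strictly lowers (2) unless $Q_0=N$, and it produces an error variance of at least $c$. The minimizers over $v^2\in(0,\infty)$ thus coincide with those over $[c,\infty)$, and the first part applies. ∎

### B.2. Proof of Theorem 2

We drop the index $k=1$ and use $j$ for blocks.

*The design.* Let $J\to\infty$, $l=\lceil B_0\log J\rceil$ and $n_1=n_2=n=Jl$, where $B_0$ is a large absolute constant. Divide $\{1,\dots,n\}$ into $J$ blocks of size $l$. In each block, take a $(1/n)$-net of the unit vectors supported on that block, with at most $(3n)^l$ points. For each ordered pair $(x,x^*)$ in this net, introduce a redundant covariate equal to $nx$ in cluster 1 and to $x^*$ in cluster 2. Then $\log q=O(\log^2n)$.

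By Bernstein's inequality and a union bound, w.h.p. the Gram matrix of $(z_{ij},\epsilon_{ij})$ lies between $(l/2)I$ and $(3l/2)I$ for every cluster $i$ and block $j$. We work on this event. For $e_{ij}=y_{ij}-a_iz_{ij}$, it gives

$$\tfrac12\,l\{1+(b_i-a_i)^2\}\le\|e_{ij}\|^2\le\tfrac32\,l\{1+(b_i-a_i)^2\}. \tag{12}$$

The matrices $V_i$ are block diagonal. If $w_j$ is the total variance assigned to the covariates of block $j$, then $\operatorname{tr}(V_{1j}-I)=n^2w_j$ and $\operatorname{tr}(V_{2j}-I)=w_j$.

*A scalar problem.* Put

$$h(x,w)=\log(1+n^2w)+\log(1+w)+\frac x{1+w},\qquad h(x)=\min_{w\ge0}h(x,w).$$

The function $h(x)$ is nondecreasing. For $x\ge l/2$ and large $n$, we have:

(a) If $h(x,w)\le h(x)+1$, then $w\ge1$ and $x/(1+w)\le6$.

(b) $h(2x)\ge h(x)+1/2$.

For (a), $w<1$ gives $h(x,w)\ge x/2>h(x,x)+1$. If $w\ge1$, then $h(x,2w+1)\le h(x,w)+\log6-x/\{2(1+w)\}$, which gives the second claim. For (b), the minimizer $w$ for $2x$ is positive, and stationarity gives $2x/(1+w)\ge1$. Now use this $w$ for $x$.

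Let $H(a)=\sum_jh(\|y_{2j}-az_{2j}\|^2)$ and $H^*=\min_aH(a)$. By (12) and (b),

$$H(a)\ge H(b_2)+J/2\quad\text{if }|a-b_2|\ge3. \tag{13}$$

So $H^*$ is attained at some $a^*$ with $|a^*|\le4$.

*An upper bound.* Take $\sigma^2=1$, $a_1=0$ and $a_2=a^*$. In block $j$, use one covariate whose two directions are within $1/n$ of those of $e_{1j}$ and $e_{2j}$. Give it the variance $w_j\ge1$ that attains $h(\|e_{2j}\|^2)$. The quadratic term of cluster 1 and the error from the net together are at most $2\|e\|^2/n^2=o(1)$. Therefore

$$F(\hat V,\hat e)+R(\hat V,\hat D,\hat a)\le H^*+2\log n+C, \tag{14}$$

where $C$ is absolute.

*A lower bound.* We now evaluate everything at the ML estimator. Put $x_j=\|\hat e_{2j}\|^2$. The contribution of block $j$ to $F$ exceeds $h(x_j)$ by the sum of the following nonnegative terms:

$$\log\frac{\det\hat V_{ij}}{1+\operatorname{tr}(\hat V_{ij}-I)}\quad(i=1,2),\qquad \hat e_{1j}'\hat V_{1j}^{-1}\hat e_{1j},$$

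$$\hat e_{2j}'\hat V_{2j}^{-1}\hat e_{2j}-\frac{x_j}{1+w_j},\qquad h(x_j,w_j)-h(x_j).$$

By (13) and (14), $|\hat a_2-b_2|<3$, and in all but $O(\log n)$ blocks each of these terms is at most one.

In such a block, (a) gives $\hat e_{ij}'\hat V_{ij}^{-1}\hat e_{ij}\le7$ for both clusters. If $\lambda$ is the second largest eigenvalue of $\hat V_{ij}-I$, the ratio inside the logarithm is at least $(1+\lambda)^2/(1+2\lambda)$. Hence $\lambda\le4$, and the restriction of $\hat V_{ij}^{-1}$ to any plane has trace at least $1/5$.

Let $x$ be a unit vector orthogonal to $\hat e_{ij}$ in the plane spanned by $\hat e_{ij}$ and $z_{ij}$. Then $x'\hat V_{ij}^{-1}x\ge1/5-14/l\ge1/9$. The Gram determinant of $(z_{ij},\hat e_{ij})$ is at least $l^2/4$, so $|x'z_{ij}|\ge l/(2\|\hat e_{ij}\|)$. The triangle inequality gives

$$(z_{ij}'\hat V_{ij}^{-1}z_{ij})^{1/2}\ge\frac{l/6-\sqrt{11\,l}}{\|\hat e_{ij}\|}.$$

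Summing over these blocks and using (12), we get $z_i'\hat V_i^{-1}z_i\ge cn/\{1+(b_i-\hat a_i)^2\}$. Since $F(\hat V,\hat e)\ge H^*$, inequality (14) yields, when $\hat\sigma^2>0$,

$$2\log\hat\sigma^2-\log\{1+(b_1-\hat a_1)^2\}+\hat a_1^2/\hat\sigma^2\le C.$$

Finally, $1+(b_1-\hat a_1)^2\le(1+2b_1^2+2\hat\sigma^2)\exp(\hat a_1^2/\hat\sigma^2)$. Thus $\hat\sigma^4\le C(1+2b_1^2+2\hat\sigma^2)$, which proves the theorem. ∎

### B.3. Proof of Theorem 3

Along a subsequence on which $\log q/\log N$ is bounded, Theorem 1 applies. We may therefore assume that $\log q/\log N\to\infty$.

Part (iii) follows from (9), Lemma 5 and $\Phi(0)=0$:

$$0\le N\log\hat v^2\le\Phi(\epsilon)+O_p(\log N)=O_p(N/\sqrt{\log q})+O_p(\log N)=o_p(N).$$

*Step 1: the coefficients are bounded.* By (9), (10) and Lemma 7,

$$\Phi(\hat e)\le F(\hat V,\hat e)\le\mu_N+mK\Bigl\{\sum_i\pi_i\log v_i^2+2\rho r+o_p(1)\Bigr\}. \tag{15}$$

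By (11), $t_i(\hat e)\ge v_i^2-o_p(1)$. Fix a large $M$, and shorten each $\hat e_i$ with $t_i(\hat e)>M$ to mean square $M$. By (7), Lemma 7 and (15),

$$\sum_i\pi_i\log\min\{t_i(\hat e),M\}\le\sum_i\pi_i\log v_i^2+2\rho r+o_p(1).$$

For $M$ large enough, this forces $t(\hat e)\in[1/M,M]^m$ w.h.p. The $\hat\delta_i$ are therefore bounded w.h.p., and $t_i(\hat e)=v_i^2+\hat\delta_i'\Omega_i\hat\delta_i+o_p(1)$. Lemma 7 and (15) now give, for each fixed $\kappa\in(0,1)$,

$$F(\hat V,\hat e)-\Phi(\sqrt\kappa\,\hat e)\le mK\{\log(1/\kappa)+2\rho r+o_p(1)\}. \tag{16}$$

*Step 2: the redundant effects absorb only one direction of each $E_i$.* Combining (16) with (7) gives $Q(\hat V,\hat e)=O_p(K)$. Combining it with Lemma 6 gives

$$\min\{\mathcal I(\hat V),2\}\le1+\frac{2\rho r}{\log(1/\kappa)}+o_p(1).$$

Since $\kappa$ is arbitrary, $\mathcal I(\hat V)\le1+o_p(1)$.

Let $\nu_{i,1}\le\cdots\le\nu_{i,d}\le1$ be the eigenvalues of $G_i'\hat V_i^{-1}G_i$, and put $\bar e_i=\hat e_i/\|\hat e_i\|$. Then

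$$\nu_{i,1}\le\bar e_i'\hat V_i^{-1}\bar e_i=O_p(K/N)=O_p\{L\exp(-L)\}.$$

The smallest eigenvalues alone thus contribute at least $1-o_p(1)$ to $\mathcal I(\hat V)$. All contributions are nonnegative, so $\log(1/\nu_{i,2})=o_p(L)$.

Let $x$ be a unit vector in the column space of $W_i$. The sine of its angle with $\bar e_i$ is at least $\|\tilde\epsilon_i\|/\|\hat e_i\|$, which is bounded away from zero w.h.p. The min–max principle on the span of $x$ and $\bar e_i$ gives

$$\nu_{i,2}\le C\bigl(x'\hat V_i^{-1}x+\bar e_i'\hat V_i^{-1}\bar e_i\bigr).$$

The second term on the right is $o_p(\nu_{i,2})$. Since $L\le\log N+O(1)$, we obtain

$$\lambda_{\min}(Z_i'\hat V_i^{-1}Z_i)\ge N^{1-o_p(1)}. \tag{17}$$

By Lemma 1, $\hat\sigma_k^2=m^{-1}\sum_i\hat a_{i,k}^2+o_p(1)$. It remains to find the limit of $(\hat\beta,\hat a)$.

*Step 3: the limit.* If $\rho=0$, Lemma 7 and (15) give

$$\sum_i\pi_i\log(v_i^2+\hat\delta_i'\Omega_i\hat\delta_i)\le\sum_i\pi_i\log v_i^2+o_p(1).$$

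Hence $\hat\delta_i=o_p(1)$, which proves (i).

For (ii), let $\delta_i$ stack $\beta_0-\beta$ and $b_i-a_i$. For $\eta\ge0$, define

$$\mathcal J_\eta(\beta,a)=\sum_i\pi_i\log(v_i^2+\delta_i'\Omega_i\delta_i)+2\rho\,\#\Bigl\{k:\sum_ia_{i,k}^2>\eta\Bigr\}.$$

By (17) and Lemma 1, for each $\eta>0$,

$$R(\hat V,\hat D,\hat a)\ge\{1-o_p(1)\}\,m\log N\cdot\#\Bigl\{k:\sum_i\hat a_{i,k}^2>\eta\Bigr\}.$$

Insert this bound and Lemma 7 into (9) with $T=T_\rho$, and divide by $mK$. By (10),

$$\mathcal J_\eta(\hat\beta,\hat a)\le J_\rho(T_\rho)+o_p(1). \tag{18}$$

Because the $\Omega_i$ are diagonal, $\mathcal J_0$ has minimum $J_\rho(T_\rho)$. This minimum is attained only at $\beta=\beta_0$, $a_{i,k}=b_{i,k}\mathbf 1\{k\in T_\rho\}$. The functions $\mathcal J_\eta$ are lower semicontinuous and increase to $\mathcal J_0$ as $\eta\downarrow0$. On any compact set that omits the minimizer, the minimum of $\mathcal J_\eta$ therefore exceeds $J_\rho(T_\rho)$ for some $\eta>0$. By Step 1 and (18), $(\hat\beta,\hat a)$ converges in probability to the minimizer. ∎

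### B.4. Proof of Corollary 2

Put $x_i=b_{i,1}^2$ and $\varphi(x)=\frac12\sum_i\pi_i\log(1+c_{i,1}x_i/v_i^2)$. By Theorem 3(ii), the coverage probability converges to

$$P\Bigl(\chi^2_{m,\alpha/2}<\sum_ix_i/\sigma_{1,0}^2<\chi^2_{m,1-\alpha/2},\ \ \varphi(x)>\rho\Bigr).$$

The first event has probability $1-\alpha$. The function $\varphi$ is concave, so its minimum on the simplex $\sum_ix_i=\sigma_{1,0}^2\chi^2_{m,\alpha/2}$ is attained at a vertex. This minimum is the right-hand side of (6).

If (6) holds, the first event implies the second, because $\varphi$ is strictly increasing in each coordinate. Otherwise, an open set near a minimizing vertex satisfies the first event and violates the second. That set has positive probability. ∎

## C. Proofs of Auxiliary Lemmas

### C.1. Proof of Lemma 1

If $\hat\sigma_k^2=0$, all the $\hat a_{i,k}$ vanish. Otherwise, hold every other variable at its optimal value. Up to a constant, $R$ equals $\sum_i\{\log(1+\sigma_k^2\xi_i)+\hat a_{i,k}^2/\sigma_k^2\}$, where

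$$\xi_i=z_{i,k}'\Bigl(\hat V_i+\sum_{j\ne k}\hat\sigma_j^2z_{i,j}z_{i,j}'\Bigr)^{-1}z_{i,k}\ge\min_{x:\,x_k=1}x'Z_i'\hat V_i^{-1}Z_ix\ge\lambda_{\min}(Z_i'\hat V_i^{-1}Z_i).$$

Setting the derivative in $\sigma_k^2$ to zero gives

$$m\hat\sigma_k^2-\sum_i\hat a_{i,k}^2=\sum_i\frac{\hat\sigma_k^2}{1+\hat\sigma_k^2\xi_i}.$$

The $i$-th term on the right lies in $[0,1/\xi_i]$. ∎

### C.2. Proof of Lemma 2

Write $e_i=G_ix_i$, where $x_i\in\mathbb R^d$ and $\|x_i\|^2\le Mn_i$. For fixed $x$, the $e_i$ are independent and uniform on spheres of radius at most $\sqrt{Mn_i}$, and $\Psi(e)$ has mean $\psi(t(e))$.

A $\Lambda$-Lipschitz function on the sphere of radius $\sqrt n$ in $\mathbb R^n$ has centered sub-Gaussian norm at most $C\Lambda$ [13, Theorem 5.1.4]. Applying this to one cluster at a time gives

$$P\{|\Psi(e)-\psi(t(e))|>\Lambda w\mid U\}\le C\exp(-cw^2).$$

Both $\Psi(e)$ and its mean are $\Lambda$-Lipschitz in $x$. A union bound over a 1-net of the range of $x$, which has $N^{O(1)}$ points, completes the proof. ∎

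### C.3. Proof of Lemma 3

Condition on $U$ and fix $S$. The $\omega_i(S)$ are independent. Let $k\le|S|$ be the rank of $U_i(S)$. If $k=0$, then $\omega_i(S)=1$. Otherwise $\omega_i(S)$ has Wilks's distribution [1, Section 8.4]: it is distributed as a product of independent $\operatorname{Beta}(a_j,k/2)$ variables, where $a_j=(n_i-k-j+1)/2$ and $j=1,\dots,d$.

Put $w=(1-\eta)n_i/2$, so that $a_j-w\ge\eta n_i/4$ for large $N$. The moment of order $-w$ of the $j$-th factor is

$$\frac{\Gamma(a_j-w)\,\Gamma(a_j+k/2)}{\Gamma(a_j)\,\Gamma(a_j-w+k/2)}\le\exp(Ck),$$

because $(\log\Gamma)'(x)=\log x+O(1/x)$. By Markov's inequality, the asserted bound fails for this $S$ with probability at most $q^{-|S|}\exp(C|S|-N)$. The sum of these probabilities over $|S|\le k_N$ is at most $(k_N+1)\exp(Ck_N-N)$, which tends to zero. ∎

### C.4. Proof of Lemma 4

We use the formula for the mean projection under determinantal sampling; see [3]. For any matrix $A$, the Cauchy–Binet formula gives $\det(I+AA')=\sum_S\det\{A(S)'A(S)\}$. Choose $S$ at random with probability proportional to its term in this sum. Appending a column $x$ to $A$ and subtracting the two expansions gives

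$$\mathbb E_S\|P_S^\perp x\|^2=x'(I+AA')^{-1}x,$$

where $P_S^\perp$ projects onto the orthogonal complement of the columns of $A(S)$.

Suppose that $V\in\mathcal S_B$ and that $x'V_i^{-1}x<N^{-\eta}$ for some unit vector $x\in E_i$. Take $\zeta=N^{\eta/2}$ and $A=\zeta^{-1/2}U_i\Theta^{1/2}$. Then

$$\mathbb E_S\|P_{i,S}^\perp x\|^2\le\zeta v^2x'V_i^{-1}x\le CN^{-\eta/2},\qquad \mathbb E_S\,\zeta^{|S|}=\frac{\det(I+\zeta AA')}{\det(I+AA')}\le\exp(BN).$$

Jensen's inequality gives $\mathbb E_S|S|\le BN/\log\zeta$. By Markov's inequality, some $S$ satisfies both $|S|\le3BN/\log\zeta$ and $\|P_{i,S}^\perp x\|^2\le3CN^{-\eta/2}$. The eigenvalues of $G_i'P_{i,S}^\perp G_i$ are at most one, so $\omega_i(S)\le3CN^{-\eta/2}$.

On the event of Lemma 3, this implies $N\log N\le C(N\log q/\log N+N)$. That is impossible for large $N$, since $\log q=o(\log^2N)$. ∎

### C.5. Proof of Lemma 5

This is a version of the Gaussian quotient property; see [7] and [6, Chapter 11].

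If $\phi$ is the angle between a fixed vector and a standard Gaussian vector in $\mathbb R^n$, then $\sin^2\phi\sim\operatorname{Beta}((n-1)/2,1/2)$. For $n\ge2$ its density is at least $x^{(n-3)/2}/\pi$, so

$$P(\sin^2\phi\le x)\ge x^{n/2}/(2n),\qquad 0<x\le1. \tag{19}$$

Call an index $k$ *regular* if $n_i/2\le\|u_{i,k}\|^2\le2n_i$ for all $i$. For each $k$, this event has probability tending to one and is independent of the directions of the $u_{i,k}$.

Fix $i$ and a unit vector $x\in\mathbb R^{n_i}$. By (19), with probability at least $q^{-1/2}/(4n_i)$, a given index is regular and satisfies $\sin^2\angle(x,u_{i,k})\le q^{-1/n_i}$. Such an index has

$$(x'u_{i,k})^2\ge\tfrac12n_i(1-q^{-1/n_i})\ge c\log q,$$

because $\log q=O(N)$. The probability that there is no such index is at most $\exp\{-\sqrt q/(4n_i)\}$.

Take a union bound over a $(1/N)$-net with at most $(3N)^N$ points. Since $q$ is superpolynomial in $N$, w.h.p. every unit vector $x$ has $|x'u_{i,k}|\ge c\sqrt{\log q}$ for some regular $k$. By separation, the convex hull of the regular vectors $\pm u_{i,k}$ contains the centered ball of radius $c\sqrt{\log q}$.

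Hence any $h\in\mathbb R^{n_i}$ can be written as $\sum_kw_ku_{i,k}$, using regular indices only, with $\sum_k|w_k|\le C\|h\|/\sqrt{\log q}$. Apply (8) to each nonzero term, with $\lambda=|w_k|/\sqrt N$ and zero coefficients in the other clusters. Each application costs at most $3\sqrt N|w_k|$. Adding $h$ to $e_i$ thus increases $\Phi$ by at most $C(N/\log q)^{1/2}\|h\|$. Since $e$, $h$ and $i$ are arbitrary, the lemma follows. ∎

### C.6. Proof of Lemma 6

Let $k_0=\lceil2K\rceil$. For large $N$, there are at most $\exp(2NL)$ sets $S$ with $|S|\le k_0$. W.h.p., the following hold for all of them and all $i$:

(a) $\|U_i(S)\|^2\le NL^2$.

(b) At most $CK/\log L$ eigenvalues of $U_i(S)'U_i(S)/n_i$ are smaller than $1/L$.

Claim (a) follows by a union bound from the Gaussian inequality

$$P\bigl(\|U_i(S)\|>\sqrt{n_i}+\sqrt{|S|}+w\bigr)\le\exp(-w^2/2).$$

For (b), call the eigenvalues $x_j$. Then $n_i\sum_jx_j\sim\chi^2_{n_i|S|}$. Also, $\prod_jx_j$ is distributed as a product of independent variables $\chi^2_{n_i-j}/n_i$ with $0\le j<|S|$. Hence $\exp(n_i\sum_jx_j/4)$ and $\prod_jx_j^{-n_i/8}$ both have means at most $\exp(CNK)$. Markov's inequality, a union bound and $L=O(K)$ give $\sum_j(x_j-\log x_j)\le CK$ for all $S$, w.h.p. Each summand is positive, and it exceeds $\log L$ when $x_j<1/L$. This proves (b).

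Define $f(x)=\log(1+x)-\log(1+\kappa x)$. This function is concave and increases from $0$ to $\log(1/\kappa)$ on $[0,\infty)$. Consequently, $A\mapsto\operatorname{tr}f(A)$ is concave and nondecreasing on positive semidefinite matrices.

Replacing $\Theta$ by $\kappa\Theta$ turns $V_i$ into a matrix that dominates $\kappa V_i$. Using this matrix for $\sqrt\kappa\,e$ gives

$$\Phi(\sqrt\kappa\,e)\le F(V,e)-\sum_i\operatorname{tr}f(U_i\Theta U_i'). \tag{20}$$

Put $w_k=\min(N\theta_k/L^2,1)$ and $j=\min(\lfloor\sum_kw_k\rfloor,k_0)$. The vector $w$ dominates a vector in $[0,1]^q$ with sum $j$, and any such vector is an average of indicators of sets of size $j$. Concavity, monotonicity and (b) give, uniformly in $\Theta$,

$$\operatorname{tr}f(U_i\Theta U_i')\ge\min_{|S|=j}\operatorname{tr}f\Bigl(\frac{L^2}{N}U_i(S)U_i(S)'\Bigr)\ge j\log(1/\kappa)-o(K). \tag{21}$$

If $j=k_0$, the lemma follows from (20) and (21).

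Suppose that $j<k_0$, and put $S=\{k:w_k=1\}$, so that $|S|\le j$. Since $\sum_kw_k<k_0$, the vector $w$ is an average of indicators of sets of size at most $k_0$. By (a), $\sum_{k\notin S}\theta_ku_{i,k}u_{i,k}'\preceq L^4I$. Therefore

$$V_i^{-1}\succeq\frac{P_{i,S}^\perp}{\exp(B)(1+L^4)}.$$

Lemma 3, in which $\eta$ is arbitrary, now gives

$$\mathcal I(V)\le\frac1{NL}\sum_in_i\log\frac1{\omega_i(S)}+O\Bigl(\frac{\log L}{L}\Bigr)\le\frac jK+o_p(1).$$

Together with (20) and (21), this proves the lemma. ∎

### C.7. Proof of Lemma 7

Let $\psi(t)=\mathbb E\{\Phi(g(t))\mid U\}$ and $\mu_N=\psi(1,\dots,1)$. By (10), $(N/\log q)\log N=O(K^2/L)$. Lemmas 2 and 5 thus give

$$\Phi(e)=\psi(t(e))+o_p(K) \tag{22}$$

uniformly on the stated set. The function $\psi$ is nondecreasing in each coordinate and $s$ is continuous. It therefore suffices to prove, for fixed $t,t^*\in(0,\infty)^m$, that

$$\psi(t)-\psi(t^*)\le mK\{s(t)-s(t^*)\}+o_p(K). \tag{23}$$

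Indeed, exchanging $t$ and $t^*$ gives equality, and a finite grid gives uniformity.

*Step 1: shrinking all clusters by the same factor.* We claim that, for fixed $t$ and $\kappa\in(0,1)$,

$$\psi(\kappa t)\le\psi(t)-mK\log(1/\kappa)+o_p(K). \tag{24}$$

Let $V$ attain $\Phi(g(t))$. It belongs to $\mathcal S_B$ for a fixed $B$. If $(1-\kappa)Q(V,g(t))\ge mK\log(1/\kappa)$, use (7).

Otherwise, each $G_i'V_i^{-1}G_i$ has an eigenvalue of size $O(K/N)=O\{L\exp(-L)\}$. Then $\mathcal I(V)\ge1-o(1)$, and we use Lemma 6. In both cases, (24) follows from (22).

*Step 2: shrinking clusters by different factors.* Fix $\eta\in(0,1/2)$ and $A>0$. If $\rho>0$, require $A$ to be an integer multiple of $2\rho$. Suppose that $t'\le t$ coordinatewise and $s(t)-s(t')=(1-\eta)A$. We claim that

$$\psi(t)\le\psi(t')+mKA+o_p(K). \tag{25}$$

We use a greedy construction like the successive encoder of [12]. Let $J$ be the integer nearest to $AN/(2\log q)$. Then $2J\log q/N\to A$, and so $JL\sim AK$. Put $\Delta_i=J^{-1}\log(t_i/t_i')$. Reserve the last $\lfloor q/N^2\rfloor$ indices, and divide them into $J$ batches, each of size $q^{1-o(1)}$.

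Start with $e=g(t)$. At each step, choose from a new batch the first regular index $k$ such that

$$\sin^2\angle(e_i,u_{i,k})\le\exp(-\Delta_i)\quad\text{for every }i.$$

The batch is independent of the current $e$. By (19), a given index qualifies with probability at least

$$cN^{-m}\exp\Bigl(-\frac12\sum_in_i\Delta_i\Bigr)=q^{-1+\eta+o(1)}.$$

All $J$ steps therefore succeed w.h.p.

Once $k$ is chosen, the equation $\|e_i-w_iu_{i,k}\|^2=\exp(-\Delta_i)\|e_i\|^2$ has real roots. Their product is $\{1-\exp(-\Delta_i)\}\|e_i\|^2/\|u_{i,k}\|^2$. The root of smaller absolute value thus satisfies $w_i^2\le2t_i\Delta_i\le C/J$. Replace $e_i$ by $e_i-w_iu_{i,k}$.

By (8) with $\lambda=1/J$, each step costs at most $m\log(N/J)+O(1)=mL+O(1)$. The final residual $e^\dagger$ has $t(e^\dagger)=t'$, and

$$\Phi(g(t))\le\Phi^-(e^\dagger)+mKA+o(K), \tag{26}$$

where $\Phi^-\ge\Phi$ is defined using only the unreserved indices.

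If the construction fails, set $e^\dagger=g(t')$. The whole rule commutes with separate orthogonal transformations of the clusters, and it does not involve the unreserved columns. Given those columns, $e^\dagger$ therefore has the same distribution as $g(t')$. Lemmas 2 and 5, applied to $\Phi^-$, show that $\Phi^-(e^\dagger)$ and $\Phi^-(g(t'))$ are both within $o_p(K)$ of their common conditional mean.

It remains to show that $\Phi^-(g(t'))=\Phi(g(t'))$ w.h.p. We first recall the argument of [14] that, for any $e$, some minimizer has at most $N$ positive $\tau_k^2$. Take a minimizer $V^*$, keep its $v^2$, and put $\alpha_i=(V_i^*)^{-1}e_i$. The conditions $V_i\alpha_i=e_i$ are $N$ linear equations in the nonnegative variables $\tau_k^2$. On the resulting polyhedron, $Q(V,e)$ is constant and the log-determinant is concave. The minimum is thus attained at a vertex, which has at most $N$ positive coordinates.

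For $e=g(t')$, choose uniformly at random among the smallest supports of minimizers. By exchangeability, each index belongs to the chosen support with probability at most $N/q$. The support meets the reserve with probability at most $1/N$, and otherwise $\Phi^-(e)=\Phi(e)$. Now (25) follows from (22) and (26).

*Step 3: conclusion.* Given $t$ and $t^*$, define $\kappa$ by

$$s(t)-s(t^*)+\log(1/\kappa)=(1-\eta)A.$$

Choose an admissible $A$ so large that $\kappa<1$ and $\kappa t^*\le t$ for every $\eta\in(0,1/2)$. Apply (25) with $t'=\kappa t^*$, and then (24) at $t^*$. This gives

$$\psi(t)-\psi(t^*)\le mK\{s(t)-s(t^*)+\eta A\}+o_p(K).$$

Since $\eta$ is arbitrary and $A$ is fixed, (23) follows. ∎
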